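\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\BALC}{\ensuremath{\mathcal{BALC}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Af}{\mathfrak{A}}
\newcommand{\out}{\phi_{\K}^{\bot}}
\newcommand{\nnf}{\mathsf{nnf}}

\title{A Short Correctness Proof for the \BALC{} Tableau\\ with Well-Founded Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the probabilistic description logic \BALC{}, each world of a Bayesian network
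selects a classical \ALC{} ontology. The main theorem of Botha, Meyer and
Pe\~naloza states that a labelled tableau algorithm terminates and identifies
exactly the worlds whose ontology is inconsistent. Their argument appeals to the
general theory of axiom pinpointing. We give a short proof that uses neither this
theory nor the correctness of the classical tableau. The statement needs one
correction: the printed blocking condition lets individuals on a cycle of role
assertions block each other, so that an inconsistency can be missed. We prove the
theorem for all knowledge bases, and every order of rule applications, once such
blocking is excluded. If the input has no cycle of role assertions, the correction
leaves the algorithm unchanged.
\end{abstract}

\section{Introduction}

Description logics (DLs) represent a domain through axioms about its concepts,
roles, and individuals \citep{BHLS17}. Bayesian DLs \citep{CePe17} add uncertainty
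by attaching to each axiom a context in which it must hold, and letting a Bayesian
network determine how likely the contexts are. \citet{BMP20} developed the
Bayesian extension \BALC{} of \ALC{}, building on earlier versions
\citep{Bot18,BMP18,BMP19}. Their main result (Theorem~15) concerns a tableau
algorithm whose assertions are labelled with contexts. It says that the algorithm
terminates, and that a world satisfies the resulting context iff the axioms active
in that world are inconsistent.

Labelled tableaux of this kind go back to \citet{BaHo95}, and were combined with
blocking by \citet{LMPB06}. Botha et al.\ justify their theorem by analogy with
the general results on axiom pinpointing of \citet{BaPe10}, on which other
probabilistic reasoners also rely \citep{ZCLBR19}. That route has several stages.
It starts from an unlabelled tableau already known to be correct. It then projects
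labelled runs to unlabelled ones, and shows that the superfluous rule applications
in a projection do not affect the answer. Termination is not inherited from the
unlabelled tableau in general, so it is obtained from a further theory of forest
tableaux with blocking.

In this paper we prove the theorem directly from the rules. The main device is to
name each new individual by a word: the name of its parent, followed by one letter
that records the existential restriction being expanded and everything known about
the parent \emph{at that moment}. Blocking forbids repeated letters, so there are
finitely many names, and the algorithm terminates. The same words serve as Skolem
terms, so soundness is checked in one fixed interpretation. For completeness we
interpret each role by the largest relation that the universal restrictions allow.
A blocked individual then has the successors of its blocker automatically. Thus no
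two runs are ever compared. We also dispense with two steps of the textbook proof
for unlabelled \ALC{} \citep{BHLS17}: the separate bounds on depth and branching,
and the deletion of blocked individuals with redirection of their edges.

The ingredients have well-known origins. Evaluating labels at one valuation is the
basic idea of the pinpointing work cited above. Naming witnesses by Skolem terms,
and deducing finiteness from the absence of nested repetitions, is familiar from
the Skolem chase \citep{Mar09,CHK13}. The choice of role relations is that of type
elimination \citep{Pra79} and of the largest filtration in modal logic
\citep{BRV01}. Our contribution is to combine them, with the parent's current type
stored in the Skolem symbol, into a proof for the labelled algorithm.

Taken literally, the original theorem fails for some inputs whose role assertions
form a cycle (Example~\ref{exa:cycle}). We prove it for every input once
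individuals on a common cycle are prevented from blocking each other. This includes
the unchanged algorithm on all inputs without such cycles. Termination and
soundness hold for the unchanged algorithm on every input. Concept inclusions are
unrestricted throughout.

\section{Preliminaries}

We fix notation for the two formalisms that \BALC{} combines.

\subsection{Bayesian Networks}

Let $V$ be a finite set of random variables, each with finitely many values. A
\emph{world} $\omega$ assigns a value to every variable. A \emph{Bayesian network}
$\B$ over $V$ consists of a directed acyclic graph on $V$ and, for each variable, a
distribution conditional on its parents. The product of these distributions gives
the probability $P_\B(\omega)$ of each world.

A \emph{primitive context} is a set of pairs $(X,x)$, where $x$ is a value of
$X\in V$. A world satisfies it if it assigns $x$ to $X$ for each of these pairs. A
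\emph{context} $\phi$ is a set of primitive contexts, and $\omega\models\phi$ means
that $\omega$ satisfies at least one of them. Disjunction and conjunction are given
by $\phi\lor\psi:=\phi\cup\psi$ and
$\phi\land\psi:=\{\kappa\cup\lambda\mid\kappa\in\phi,\lambda\in\psi\}$. We write
$\phi\models\psi$ if every world that satisfies $\phi$ satisfies $\psi$. The set
$\Phi$ of all contexts is finite.

\subsection{The Description Logic \ALC{}}

\emph{Concepts} are built from concept names $A$ and role names $r$ with the
constructors $\neg C$, $C\sqcap D$, $C\sqcup D$, $\exists r.C$, and $\forall r.C$.
An \emph{interpretation} $\I$ has a non-empty domain $\Delta^\I$, and maps
individual, concept, and role names to elements, subsets, and binary relations of
this domain. The Boolean constructors denote complement, intersection, and union.
An element belongs to $(\exists r.C)^\I$ if one of its $r^\I$-successors is in
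$C^\I$, and to $(\forall r.C)^\I$ if all of them are.

An \emph{axiom} is an \emph{inclusion} $C\sqsubseteq D$, or an \emph{assertion}
$C(a)$ or $r(a,b)$. These hold in $\I$ if $C^\I\subseteq D^\I$, $a^\I\in C^\I$, and
$(a^\I,b^\I)\in r^\I$, respectively. A set of axioms is \emph{consistent} if some
interpretation satisfies all of them. We write $\nnf(C)$ for the \emph{negation
normal form} of $C$, the equivalent concept obtained by pushing negations down to
concept names. A \emph{clash} is a pair of assertions $A(a),\neg A(a)$.

\section{\BALC{}}

The following definitions are those of \citet{BMP20}, in condensed form.

\begin{definition}[KB]
A \BALC{} \emph{knowledge base} (KB) is a pair $\K=(\Ont,\B)$, where $\B$ is a
Bayesian network over $V$ and $\Ont$ is a finite set of \emph{labelled axioms}
$\alpha^\phi$, with $\alpha$ an axiom and $\phi\in\Phi$.
\end{definition}

The original definition uses primitive contexts as input labels, which is the case
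of singleton $\phi$. We omit a label that every world satisfies.

\begin{definition}[restriction, model]
The \emph{restriction} of a set $\mathcal X$ of labelled axioms to a world $\omega$
is $\mathcal X_\omega:=\{\alpha\mid\alpha^\phi\in\mathcal X,\ \omega\models\phi\}$.
A \emph{model} of $\K$ is a finitely supported probability distribution on pairs
$(\I,\omega)$ with $\I\models\Ont_\omega$, whose marginal on worlds is $P_\B$. The
KB is \emph{consistent} if it has a model.
\end{definition}

Consistency of $\K$ therefore depends on which of the restrictions $\Ont_\omega$
are consistent. The algorithm of the next section examines all of them in one run.

\section{Consistency}

An \emph{ABox} is a finite set $\A$ of labelled assertions. We say that $\A$
\emph{covers} $\alpha^\phi$ if it contains some $\alpha^\psi$ with
$\phi\models\psi$. Thus the uncovered assertions are those that Botha et al.\ call
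$\A$-insertable. The ABox $\A\oplus\alpha^\phi$ results from replacing some
$\alpha^\psi\in\A$ by $\alpha^{\phi\lor\psi}$, or from adding $\alpha^\phi$ if
$\alpha$ does not occur in $\A$. The \emph{type} of an individual $a$ is
\[
  t_\A(a):=\{(C,\phi)\mid \A\text{ covers }C(a)^\phi\}.
\]

Let $\A_0$ consist of the assertions of $\Ont$ in negation normal form, or of one
assertion $(A\sqcup\neg A)(a)$ if there are none. The algorithm starts with
$\Af=\{\A_0\}$ and applies the rules of Figure~\ref{fig:rules} in any order. Each
application replaces a member of $\Af$ by one or two ABoxes. An ABox is
\emph{saturated} if no rule applies to it. When all members of $\Af$ are saturated,
the algorithm returns
\[
  \out:=\bigwedge_{\A\in\Af}\ \bigvee_{A(a)^\phi,\,\neg A(a)^\psi\in\A}\phi\land\psi .
\]
Hence $\omega\models\out$ iff $\A_\omega$ contains a clash for every final
ABox~$\A$.

\begin{figure}[t]
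\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l p{8.3cm} p{5.2cm}@{}}
\toprule
Rule & Condition & $\A$ is replaced by\\
\midrule
$\sqcap$ & $(C\sqcap D)(a)^\phi\in\A$, and $\A$ does not cover both
  $C(a)^\phi$ and $D(a)^\phi$
  & $(\A\oplus C(a)^\phi)\oplus D(a)^\phi$\\
$\sqcup$ & $(C\sqcup D)(a)^\phi\in\A$, and $\A$ covers neither
  $C(a)^\phi$ nor $D(a)^\phi$
  & $\A\oplus C(a)^\phi$ and $\A\oplus D(a)^\phi$\\
$\exists$ & $(\exists r.C)(a)^\phi\in\A$, $a$ is not blocked, and for no $c$ does
  $\A$ cover both $r(a,c)^\phi$ and $C(c)^\phi$
  & $(\A\oplus r(a,b)^\phi)\oplus C(b)^\phi$, where $b$ does not occur in $\A$\\
$\forall$ & $(\forall r.C)(a)^\phi,\ r(a,b)^\psi\in\A$, and $\A$ does not cover
  $C(b)^{\phi\land\psi}$
  & $\A\oplus C(b)^{\phi\land\psi}$\\
$\sqsubseteq$ & $(C\sqsubseteq D)^\phi\in\Ont$, $a$ occurs in $\A$, and $\A$ does
  not cover $\nnf(\neg C\sqcup D)(a)^\phi$
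  & $\A\oplus\nnf(\neg C\sqcup D)(a)^\phi$\\
\bottomrule
\end{tabular}
\caption{The rules of \citet{BMP20}, with the normalisation in the last rule made
explicit.}
\label{fig:rules}
\end{figure}

It remains to define blocking. When the $\exists$-rule introduces $b$, we say that
$a$ \emph{generates} $b$.

\begin{definition}[blocking]
An \emph{ancestor relation} equips the individuals of each ABox of a run with a
transitive relation $\prec$ such that $a\prec b$ whenever $a$ has generated $b$.
The individual $y$ is \emph{blocked} in $\A$ if $t_\A(y)\subseteq t_\A(x)$ for some
$x\prec y$.
\end{definition}

Botha et al.\ use the relation $x\prec_0 y$, which holds if a non-empty chain of
role assertions, with any labels, leads from $x$ to $y$. They ask that $\A$ cover
$C(x)^\psi$ for each $C(y)^\psi\in\A$, which is equivalent to
$t_\A(y)\subseteq t_\A(x)$. With $\prec_0$, too many individuals can be blocked.

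\begin{example}\label{exa:cycle}
Let $E=\exists r.(A\sqcap\neg A)$ and $\Ont=\{r(a,b),\ r(b,a),\ E(a),\ E(b)\}$.
Every restriction of $\Ont$ is inconsistent. Under $\prec_0$, however, $a$ and $b$
block each other. So $\A_0$ is saturated and has no clash, and no world satisfies
$\out$.
\end{example}

The remedy is to make the relation irreflexive, and hence well-founded on each
ABox. Put
\[
  x\prec_1 y \quad\text{iff}\quad x\prec_0 y \text{ and not } y\prec_0 x .
\]
This relation is irreflexive and transitive. Role assertions that leave a generated
individual lead only to individuals generated later, so no generated individual
lies on a cycle. It follows that $\prec_1$ is an ancestor relation, and that it
coincides with $\prec_0$ throughout the run if the role assertions of $\Ont$ have
no cycle. The usual convention that only generated individuals may be blocked also
turns $\prec_0$ into an irreflexive ancestor relation. The next theorem applies to
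all these choices.

\begin{theorem}\label{thm:main}
Let $\K=(\Ont,\B)$ be a \BALC{} KB and $\prec$ an ancestor relation. For every
order of rule applications and every world $\omega$,
\begin{enumerate}
\item[(i)] the algorithm terminates;
\item[(ii)] if $\omega\models\out$, then $\Ont_\omega$ is inconsistent;
\item[(iii)] if $\prec$ is irreflexive and $\Ont_\omega$ is inconsistent, then
  $\omega\models\out$.
\end{enumerate}
\end{theorem}

\begin{proof}
Three facts are immediate from the definitions.
\begin{enumerate}
\item[(F1)] $\A\oplus\alpha^\phi$ covers $\alpha^\phi$ and everything that $\A$
  covers. Hence types only grow, and every ABox produced by a rule covers strictly
  more than the one it replaces.
\item[(F2)] $(\A\oplus\alpha^\phi)_\omega$ equals $\A_\omega\cup\{\alpha\}$ if
  $\omega\models\phi$, and $\A_\omega$ otherwise.
\item[(F3)] $\alpha\in\A_\omega$ iff $\A$ covers $\alpha^\phi$ for some $\phi$ with
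  $\omega\models\phi$.
\end{enumerate}
Unfold the run into a tree of ABoxes with root $\A_0$. The choice of new names
along a branch affects neither the rule applications nor the output. We may
therefore give the individual generated from $(\exists r.C)(a)^\phi\in\A$ the name
\[
  a\cdot\bigl(t_\A(a),\ \exists r.C,\ \phi\bigr),
\]
that is, the word $a$ extended by one \emph{letter}. This name does not yet occur
in $\A$. Otherwise the rule was applied to $(\exists r.C)(a)^\phi$ earlier on the
branch, and by (F1) its conclusions are still covered, so it is not applicable now.

\medskip\noindent
(i) Every concept asserted during the run is a subconcept of one in $\A_0$, or of
$\nnf(\neg C\sqcup D)$ for an inclusion $C\sqsubseteq D$ in $\Ont$. As $\Phi$ is
finite, there are finitely many possible types, and hence finitely many letters.

\emph{No name contains a letter twice.} Suppose that $a$ generates $a\cdot\ell$ in
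$\A$, and that $a$ already has a prefix $x\cdot\ell$. Then $x\prec a$. The first
component of $\ell$ is both the present type of $a$ and an earlier type of $x$, so
$t_\A(a)\subseteq t_\A(x)$ by (F1). Thus $a$ is blocked, a contradiction.

All names, and with them all covered assertions, therefore come from a finite set
that depends only on $\K$. Let $M$ be the number of these labelled assertions. By
(F1), a branch has at most $M$ steps. Each ABox has at most two children, so the
run has fewer than $2^M$ steps.

\medskip\noindent
(ii) Suppose that $\I\models\Ont_\omega$, so that $\I\models(\A_0)_\omega$.
Interpret all words by recursion on their length: let
$(a\cdot(t,\exists r.C,\phi))^\I$ be an $r^\I$-successor of $a^\I$ in $C^\I$ if
there is one, and $a^\I$ otherwise.

Consider a rule application to an ABox $\A$ with $\I\models\A_\omega$. If $\omega$
falsifies the label of the inserted assertions, the restriction does not change.
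Otherwise $\omega$ satisfies the labels of the premises, so the premises hold in
$\I$. Then so do the inserted assertions, or one of the two alternatives in the
case of the $\sqcup$-rule. For the $\exists$-rule this is how the new name was
interpreted. By (F2), some resulting ABox $\A'$ has $\I\models\A'_\omega$.
Inductively, this is true of some final ABox. Its restriction has no clash, so
$\omega\not\models\out$.

\medskip\noindent
(iii) Suppose that $\omega\not\models\out$, and take a final ABox $\A$ such that
$\A_\omega$ has no clash. Write $L(x):=\{C\mid C(x)\in\A_\omega\}$. Let $\Delta^\I$
be the set of all individuals of $\A$, each denoting itself, and put
\[
  A^\I:=\{x\mid A\in L(x)\},\qquad
  r^\I:=\{(x,y)\mid D\in L(y)\text{ whenever }\forall r.D\in L(x)\}.
\]
Since the $\forall$-rule is not applicable, (F3) gives
\begin{equation}\label{eq:role}
  r(x,y)\in\A_\omega\ \Longrightarrow\ (x,y)\in r^\I .
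\end{equation}
We show by induction on $C$ that $C\in L(x)$ implies $x\in C^\I$. For $A$ this is
the definition, and for $\neg A$ it is the absence of clashes. For a conjunction or
disjunction, saturation and (F3) put both conjuncts, or one disjunct, in $L(x)$.
For $\forall r.D$, every $r^\I$-successor $y$ of $x$ has $D\in L(y)$ by definition.
In these last three cases the induction hypothesis finishes the argument.

For $\exists r.D$, choose a $\prec$-minimal $z$ among the individuals with
$t_\A(x)\subseteq t_\A(z)$. It exists because $x$ is such an individual and $\prec$
is a strict order on a finite set. By minimality $z$ is not blocked, and by (F3) we
have $L(x)\subseteq L(z)$. So $\exists r.D\in L(z)$, and saturation and (F3) give
some $y$ with $r(z,y)\in\A_\omega$ and $D\in L(y)$. Now $(z,y)\in r^\I$
by~\eqref{eq:role}, and hence $(x,y)\in r^\I$ because $L(x)\subseteq L(z)$. By
induction $y\in D^\I$, so $x\in(\exists r.D)^\I$.

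Thus $\I$ satisfies $\A_\omega$, which contains $(\A_0)_\omega$ by (F2). For every
inclusion $C\sqsubseteq D$ in $\Ont_\omega$, saturation and (F3) put
$\nnf(\neg C\sqcup D)$ in every $L(x)$, so $\I$ satisfies the inclusion too.
Therefore $\I\models\Ont_\omega$.
\end{proof}

Part (iii) never needs a path from a blocker to the individual it blocks. This is
useful, because the path may be absent from the world under consideration.

\begin{example}
Let $\Ont=\{r(a,b)^\phi,\ (\exists s.A)(a),\ (\exists s.A)(b)\}$ and use $\prec_1$,
which here equals $\prec_0$. Then $a$ blocks $b$, and the run ends after adding
$s(a,c)$ and $A(c)$. If $\omega\not\models\phi$, then $b$ has neither an ancestor
nor a successor in $\A_\omega$. The restriction of a saturated ABox thus need not
be saturated for the classical tableau. The interpretation in the proof has
$(b,c)\in s^\I$ all the same.
\end{example}

The consistency test now follows as in \citet{BMP20}.

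\begin{corollary}
If the algorithm uses an irreflexive ancestor relation, then $\K$ is inconsistent
iff $\omega\models\out$ for some world $\omega$ with $P_\B(\omega)>0$.
\end{corollary}

\begin{proof}
A model of $\K$ contains an interpretation $\I_\omega\models\Ont_\omega$ for every
world $\omega$ of positive probability. Conversely, such interpretations yield a
model of $\K$ if we give $(\I_\omega,\omega)$ the probability $P_\B(\omega)$. Now
apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}

We have proved from the rules alone that the \BALC{} tableau terminates and, when
its ancestor relation is irreflexive, returns exactly the worlds with an
inconsistent restriction. Example~\ref{exa:cycle} shows that this condition cannot
simply be dropped. The bound on the length of a run in our proof is very large, and
we make no claim about efficiency. The \textsc{ExpTime}-completeness of \BALC{}
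consistency is unaffected, since Botha et al.\ obtain it by enumerating worlds,
without the tableau.

Of the contexts, the proof uses only that there are finitely many and that
conjunction, disjunction, and entailment are evaluated world by world. It therefore
also applies when the labels in these rules are propositional formulas over
finitely many variables, taken up to equivalence, as in axiom pinpointing.
Extensions of \ALC{} with number restrictions would need a different model
construction, since enlarging a role can violate them.

\end{document}
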